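# The price of honest local coverage under Wasserstein smoothness, and the extra price of monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction threshold is honest at a point if it attains the nominal conditional coverage there with probability $1-\eta$ over the calibration sample. The usual thresholds are also monotone: raising a calibration score never lowers them. We ask what this second property costs. Let the conditional score law be $s$-Hölder in the $p$-Wasserstein distance, where $s\le1$, $p<\infty$ and the Hölder constant are known. Measure excess over the oracle at laws with bounded mean and with a density bounded above and below near the target quantile. For a regular design in dimension $d$ and fixed $\eta$, the optimal excess has order $n^{-s/(s+d+\max\{s,d/p\})}$, with an extra factor $(\log n)^{(s+d)/(2s+d)}$ when $d=sp$. Among monotone thresholds it has the polynomially larger order $n^{-s/(2s+d+d/p)}$. Both rates follow from finite-sample bounds that match up to constants for every independent design on a bounded metric space, uniformly in $\eta<1/2$ once $n\gtrsim\log(1/\eta)$. The optimal threshold is honest with no density assumption.

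## 1 Two thresholds, one monotone

Let $R\ge0$ be the nonconformity score of a frozen model, and let $P_x$ be its law given $X=x$. We call the family $(P_x)$ a *field*. Fix a test point $x_0$, a level $\tau=1-\alpha\in(0,1)$ and $0<\eta<\frac12$. The oracle threshold is $q=\inf\{t:P_{x_0}[0,t]\ge\tau\}$. A *threshold* $T$ is a measurable function of the calibration sample $(X_i,R_i)_{i\le n}$ and, possibly, of an independent seed.

**Definition 1.** A threshold is *honest* over a class of fields if $\mathbb P\{T\ge q\}\ge1-\eta$ under every field in the class. It is *monotone* if it is nondecreasing in each $R_i$ when everything else is held fixed. Its *excess* is $S(T)=\mathbb E(T-q)_+$.

We take honesty and excess from the note [HLC], where honesty is the fixed-point form of training-conditional validity (Vovk, 2012). That note shows that one regular parameter, $s$-Hölder in $x\in[0,1]^d$, forces excess of order $n^{-s/(2s+d)}$. For lognormal scores and $s\le1$ it attains this order with a nearest-neighbour band.

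That band is monotone. So is any weighted quantile whose nonnegative weights, level and offset do not depend on the scores. This includes the fixed-score thresholds of Barber et al. (2023) and Hore and Barber (2025). The property seems harmless, since a larger residual hardly argues for a smaller set. But can an honest threshold always afford to be monotone?

It cannot, once the one-parameter family is replaced by smoothness of the whole score law in the Wasserstein distance $W_p$. For $0<s\le1$, $1\le p<\infty$, fixed $\eta$, a regular design and a regular score law at $x_0$, we obtain the following orders of optimal excess.

| | all honest thresholds | monotone honest thresholds |
|---|---|---|
| $d<sp$ | $n^{-s/(2s+d)}$ | $n^{-s/(2s+d+d/p)}$ |
| $d=sp$ | $n^{-s/(2s+d)}(\log n)^{(s+d)/(2s+d)}$ | $n^{-s/(2s+d+d/p)}$ |
| $d>sp$ | $n^{-s/(s+d+d/p)}$ | $n^{-s/(2s+d+d/p)}$ |

Thus a regular submodel captures the whole price exactly when $d<sp$, and monotonicity costs a power of $n$ in all three cases.

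Earlier analyses of localized calibration reach $n^{-s/(2s+d)}$, up to logarithms, when the conditional distribution function is uniformly Hölder in $x$ (Conrad et al., 2026) or the conditional quantiles are Lipschitz (Min et al., 2026). Under $W_1$ smoothness the same rate is known for estimating the conditional law in $W_1$ loss (Dombry et al., 2023) and for robust local Fréchet regression (Im and Kurisu, 2026). For a single quantile, Dombry et al. prove consistency only.

The standard route from $W_1$ to coverage is the bound $\sup_t|F(t)-G(t)|\le(2MW_1)^{1/2}$, valid for a density bounded by $M$ (see Xu et al., 2025). Combined with Conrad et al., it gives $n^{-s/(2s+2d)}$, which is our monotone rate at $p=1$. For $s=d=p=1$ we improve this from $n^{-1/4}$ to the optimal $n^{-1/3}(\log n)^{2/3}$.

## 2 Assumptions

**Assumption 1 (Design).** The covariates lie in a separable metric space $(\mathcal X,\varrho)$ on which $\rho(x):=\varrho(x,x_0)\le D$. The pairs $(X_i,R_i)$ are independent, with $R_i\mid X_i=x\sim P_x$. The laws of the $X_i$ are arbitrary and do not depend on the field.

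Fixed designs, repeated points and sparse regions are all allowed. The Hölder case is $\mathcal X=[0,1]^d$ with $\varrho(x,x')=L\|x-x'\|^s$ and $0<s\le1$.

**Assumption 2 (Smoothness).** For a given $1\le p<\infty$, the field belongs to the class $\mathcal W_p$ defined by
$$
W_p(P_x,P_{x'})=\Big(\int_0^1|Q_x(u)-Q_{x'}(u)|^p\,du\Big)^{1/p}\le\varrho(x,x')\quad\text{for all }x,x',
$$
where $Q_x$ is the quantile function of $P_x$.

This asks the oracle threshold to be smooth on average over the coverage level. Two examples show how it arises.

(A) The three models of [HLC] have the form $R=e^{c\theta(x)}V$, where $V$ is unbounded and has all moments. If $\theta$ is bounded and $s$-Hölder, they lie in $\mathcal W_p$ for every finite $p$, with a suitable $L$. Their $W_\infty$ distances are infinite.

(B) Suppose the law of a vector response $Y$ given $X=x$ is $s$-Hölder in $W_p$, and the frozen predictor $\hat\mu$ is $s$-Hölder. Coupling the responses shows that the law of $\|Y-\hat\mu(X)\|$ is $s$-Hölder in $W_p$ too.

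From now on, honest means honest over all of $\mathcal W_p$, including laws with atoms and gaps. The last assumption only specifies where excess is measured.

**Assumption 3 (Regular law at the test point).** The law $P_{x_0}$ has mean at most $M$, and its restriction to $I=[q-b,q+b]$ has a density between $m>0$ and $M$. Here $0<b\le1$.

We call such a law *regular* and suppose that one exists. Unless stated otherwise, constants $c,C>0$ depend only on $(p,\alpha,m,M,b,D)$. They do not depend on $n$, $\eta$ or the design.

Put $\ell=\log(2/\eta)>1$, $w_j=2^{-j}$ and
$$
N(r)=\frac1\ell\sum_{i=1}^n\mathbb P\{\rho(X_i)\le r\}.
$$
With $1/0=\infty$, the two prices will be
$$
\omega=\inf_{J\ge0,\ r_j\ge0}\Big\{w_J+\sum_{0\le j<J}r_jw_j^{-1/p}+\Big(\sum_{0\le j<J}\frac{w_j}{N(r_j)}\Big)^{1/2}\Big\},\tag{1}
$$
$$
\omega^\uparrow=1\wedge\inf_{r\ge0}\big\{r^{p/(p+1)}+N(r)^{-1/2}\big\}.\tag{2}
$$
Both lie in $(0,1]$. The first allows a separate covariate radius $r_j$ for each score scale $w_j$. The second allows one radius.

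**Lemma 2.** For every design, $\omega^\uparrow\le3\,\omega^{(p+2)/(p+3)}\le3\sqrt\omega$.

*Proof.* We may assume $\omega<1$. Take a choice in (1) with value $\lambda<1$, and pick $j$ with $\lambda^{2/(p+3)}\le w_j<2\lambda^{2/(p+3)}$. Then $w_j>\lambda\ge w_J$, so $j<J$. Hence $r_j\le\lambda w_j^{1/p}$ and $N(r_j)^{-1/2}\le\lambda w_j^{-1/2}$. Using $r=r_j$ in (2) gives $\omega^\uparrow\le(\sqrt2+1)\lambda^{(p+2)/(p+3)}$. Let $\lambda\downarrow\omega$. ∎

## 3 The lower bound

Fix a regular law $P$ with distribution function $F$ and quantile $q$. The *baseline* is the constant field $P_x\equiv P$. Write $\mathbb P_0$ for the corresponding law of the sample and seed. We first record what a perturbation of $F$ does.

**Lemma 3.** Let $\Delta_x\ge0$ be $C^1$ functions, measurable in $x$, that vanish off $I$ and satisfy $|\Delta_x'|\le m/2$. Then $F-\Delta_x$ defines a field $(P_x^\Delta)$, with sample law $\mathbb P_\Delta$, and the following hold.

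(i) $W_p(P_x^\Delta,P_{x'}^\Delta)\le(2/m)(2M)^{1/p}\|\Delta_x-\Delta_{x'}\|_p$.

(ii) The oracle threshold of this field is at least $q+\Delta_{x_0}(q)/(2M)$.

(iii) If $\sum_i\mathbb E\|\Delta'_{X_i}\|_2^2\le m\zeta^2\ell/4$ for some $\zeta>0$, then $D_{\rm KL}(\mathbb P_0\|\mathbb P_\Delta)\le\zeta^2\ell/2$. In that case $\mathbb P_\Delta(E)\ge1-\eta$ implies $\mathbb P_0(E)\ge1-\eta-\zeta$ for every event $E$.

*Proof.* The perturbed laws agree with $P$ off $I$ and have densities in $[m/2,2M]$ on $I$. The perturbed distribution function at $x_0$ equals $\tau-\Delta_{x_0}(q)$ at $q$ and exceeds $\tau$ at $q+b$. This gives (ii).

For (i), let $G$ and $H$ be the two distribution functions. Their quantiles can differ only at levels $u=G(t)$ with $t\in I$. At such a level, $|H^{-1}(u)-t|\le(2/m)|G(t)-H(t)|$. Integrate the $p$th power, using $du\le2M\,dt$.

For (iii), the chi-squared bound gives $D_{\rm KL}(P\|P_x^\Delta)\le(2/m)\|\Delta_x'\|_2^2$, and divergences add over the sample. Suppose $\pi=\mathbb P_0(E^c)>\eta$. By data processing, the divergence is at least the Bernoulli divergence $\mathrm{kl}(\pi,\eta)$. Hoeffding (1963, Theorem 1) gives the first inequality in
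$$
\mathrm{kl}(\pi,\eta)\ge(\pi-\eta)^2\,\frac{\log\{(1-\eta)/\eta\}}{1-2\eta}\ge(\pi-\eta)^2\log\frac1\eta\ge(\pi-\eta)^2\,\frac\ell2 .
$$
The second holds because $\log(1-\eta)-2\eta\log\eta$ is concave and vanishes at $0$ and $\frac12$. Hence $\pi\le\eta+\zeta$. ∎

Fix an even $C^\infty$ function $\Lambda$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-\frac12,\frac12]$, vanishes off $(-1,1)$ and satisfies $|\Lambda'|\le3$.

**Theorem 4 (The price of honesty).** Under Assumption 1, for every regular baseline, every honest $T$ and every $0<\zeta<1$,
$$
\mathbb P_0\{T\ge q+c\zeta\omega\}\ge1-\eta-\zeta .
$$
In particular, $S(T)\ge c\,\omega/16$ at the baseline.

*Proof. Amplitudes.* For $j\ge0$ define
$$
a_j=\sup\{a\in[0,w_j]:aN(aw_j^{1/p})\le w_j/\omega\},\qquad r_j=a_jw_j^{1/p}.
$$
The function $N$ is bounded, nondecreasing and right-continuous. Therefore $a_j>0$, and
$$
N(r_j-)\le\frac{w_j}{\omega a_j}\ \text{ for all }j,\qquad N(r_j)\ge\frac{w_j}{\omega a_j}\ \text{ if }a_j<w_j.\tag{3}
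$$
Let $A=\sum_ja_j\le2$, and let $J$ be the least index with $w_J\le A$. For $j<J$ we have $a_j\le A<w_j$, so the second part of (3) applies. This choice in (1) gives $\omega\le2A+\sqrt{\omega A}$. Hence $A\ge\omega/4$.

*Separating the radii.* Group the indices by the dyadic interval $(2^{-l-1},2^{-l}]$ that contains $r_j$. Each group is finite because $r_j\to0$. If $j^*$ is the largest index of a group, every member $j$ has $a_j\le2\cdot2^{-(j^*-j)/p}a_{j^*}$. Since $1-2^{-1/p}\ge1/(2p)$, the group sums to at most $4p\,a_{j^*}$. So there is a finite set $\mathcal J$, with at most one index per group, such that
$$
A':=\sum_{j\in\mathcal J}a_j\ge\frac{\omega}{20p}.
$$

*The alternative.* For a small constant $c_1$, set $\kappa=c_1\zeta\omega/A'\le20pc_1$ and
$$
\Delta_x(t)=\kappa\sum_{j\in\mathcal J}a_j\,\Lambda\Big(\frac{\rho(x)}{r_j}\Big)\Lambda\Big(\frac{t-q}{bw_j}\Big).
$$
The $t$-derivative of term $j$ vanishes outside $\{bw_j/2<|t-q|<bw_j\}$, and these sets are disjoint. Since $a_j\le w_j$, we get $|\Delta_x'|\le3\kappa/b\le m/2$ for small $c_1$.

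Now differentiate in $\rho$. Only terms with $\rho<r_j<2\rho$ contribute, and there are at most two. Each has $L^p(dt)$ norm at most $\kappa a_j(3/r_j)(2bw_j)^{1/p}\le6\kappa$. Thus
$$
\|\Delta_x-\Delta_{x'}\|_p\le12\kappa|\rho(x)-\rho(x')|\le12\kappa\,\varrho(x,x').
$$
By Lemma 3(i), the field lies in $\mathcal W_p$ for small $c_1$.

*Testing.* Disjointness and the first part of (3) give
$$
\sum_i\mathbb E\|\Delta'_{X_i}\|_2^2\le\frac{9\kappa^2\ell}{b}\sum_{j\in\mathcal J}\frac{a_j^2}{w_j}N(r_j-)\le\frac{9\kappa^2\ell A'}{b\,\omega}\le\frac{180p}{b}\,c_1^2\zeta^2\ell .
$$
So Lemma 3(iii) applies for small $c_1$. Also $\Delta_{x_0}(q)=\kappa A'=c_1\zeta\omega$. By honesty and Lemma 3(ii), the event $\{T\ge q+c_1\zeta\omega/(2M)\}$ has $\mathbb P_\Delta$-probability at least $1-\eta$. Lemma 3(iii) transfers it to $\mathbb P_0$. For the last claim take $\zeta=\frac14$. ∎

## 4 Monotone thresholds pay more

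An alternative can raise the quantile at little transport cost by thinning a narrow shell of scores just below it. The thinning is fairly easy to detect. A monotone threshold cannot exploit this, because it must also be large under every stochastically larger field, including fields outside $\mathcal W_p$ that are much harder to detect.

**Theorem 5 (The price of monotonicity).** Under Assumption 1, for every regular baseline, every monotone honest $T$ and every $0<\zeta<1$,
$$
\mathbb P_0\{T\ge q+c\zeta\omega^\uparrow\}\ge1-\eta-\zeta .
$$
In particular, $S(T)\ge c\,\omega^\uparrow/16$ at the baseline.

*Proof.* Put $a=\omega^\uparrow/2$ and $r=a^{1+1/p}$. By (2), $2a\le a+N(r)^{-1/2}$, so $a^2N(r)\le1$. For $a\le w\le1$ let
$$
\Delta_x^{w}(t)=c_1\zeta a\,\Lambda\Big(\frac{\rho(x)}r\Big)\Lambda\Big(\frac{t-q}{bw}\Big).
$$
These satisfy the hypotheses of Lemma 3 for small $c_1$. Call $w=a$ the narrow field and $w=1$ the wide field.

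*The narrow field is admissible.* The $\rho$-derivative of $\Delta^a$ has $L^p$ norm at most $c_1a(3/r)(2ba)^{1/p}\le6c_1$. So this field lies in $\mathcal W_p$ for small $c_1$. With $\delta=c_1\zeta a/(2M)$, honesty gives $T\ge q+\delta$ with probability at least $1-\eta$ under it.

*The wide field dominates it.* Since $\Delta_x^a\le\Delta_x^1$, the quantile coupling produces narrow scores $R_i$ and wide scores $R_i'$ with $R_i\le R_i'$ for all $i$. Use the same covariates and seed for both. By monotonicity, $T\ge q+\delta$ with probability at least $1-\eta$ under the wide field too.

*The wide field is hard to detect.* We have
$$
\sum_i\mathbb E\|(\Delta^1_{X_i})'\|_2^2\le(9/b)\,c_1^2\zeta^2a^2\ell N(r)\le m\zeta^2\ell/4
$$
for small $c_1$. Apply Lemma 3(iii), which does not require membership of $\mathcal W_p$. ∎

**Remark 6 (The reversals are frequent).** Fix $\eta$, and take any sequence of honest thresholds with baseline excess $S(T)=o(\omega^\uparrow)$. In the coupling above, the inequalities of Markov and Pinsker give $\mathbb P\{T(R')\ge q+\delta\}\le S(T)/\delta+\zeta\sqrt\ell/2$. Letting $\zeta\to0$ slowly yields
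$$
\mathbb P\{T(R')<T(R)\}\ge1-\eta-o(1).
$$
On most of these coupled samples, no score goes down and yet the threshold does.

## 5 Attainability at every design

Condition on the covariates, and label them so that the distances $\rho_i=\rho(X_i)$ are nondecreasing. Let $\hat\omega$ and $\hat\omega^\uparrow$ be (1) and (2) for the realized design, that is, with $N$ replaced by $\hat N(r)=\#\{i:\rho_i\le r\}/\ell$. These infima are unchanged if each pair $(r,\hat N(r))$ ranges instead over $(\rho_k,k/\ell)$, $1\le k\le n$. Throughout the section $n\ge16\ell/\alpha^2$. Probabilities are conditional on the design until Corollary 10.

The monotone threshold raises both the level and the value of an order statistic, as is usual in robust conformal prediction (see Long et al., 2026). Set
$$
v=\hat\omega^\uparrow\wedge\frac\alpha4,\qquad k=\lceil\ell/v^2\rceil,\qquad\epsilon=\sqrt{\ell/k},\qquad\gamma=\rho_k\,\epsilon^{-1/p}.
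$$
Then $v/\sqrt2\le\epsilon\le v$. If $\hat\omega^\uparrow\le\alpha/4$, the index minimizing (2) is at least $k$. In that case $k\le n$, $\rho_k\le v^{1+1/p}$ and $\gamma\le\sqrt2\,v$. Otherwise $k\le n$ by the condition on $n$. Define
$$
T^\uparrow=\gamma+\big(\text{the }\lceil k(\tau+2\epsilon)\rceil\text{th smallest of }R_1,\dots,R_k\big).
$$

**Proposition 7.** The threshold $T^\uparrow$ is monotone. Under Assumptions 1 and 2, $\mathbb P\{T^\uparrow<q\}\le\eta/2$. If Assumption 3 also holds, then
$$
\mathbb E(T^\uparrow-q)_+\le C\hat\omega^\uparrow,\qquad\mathbb E\big[T^\uparrow\mathbf 1\{T^\uparrow>q+b\}\big]\le C(\hat\omega^\uparrow)^2.\tag{4}
$$

*Proof.* Monotonicity holds because $k$, $\epsilon$ and $\gamma$ depend only on the design.

*Honesty.* For $i\le k$, couple $R_i$ with $R\sim P_{x_0}$ through their quantiles. Markov's inequality gives $\mathbb P\{|R_i-R|>\gamma\}\le\epsilon$. Hence $\mathbb P\{R_i<q-\gamma\}\le\tau+\epsilon$. The event $T^\uparrow<q$ requires at least $k(\tau+2\epsilon)$ scores below $q-\gamma$. By Hoeffding's inequality this has probability at most $e^{-2\ell}\le\eta/2$.

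*Excess.* At least $k\alpha/2$ of the $k$ scores are as large as the chosen order statistic. Therefore
$$
T^\uparrow\le\gamma+\frac2{\alpha k}\sum_{i\le k}R_i,\qquad\text{where }\mathbb ER_i\le M+D.\tag{5}
$$
Let $c_0=\min\{\alpha/4,\,mb/16,\,b/6\}$. If $\hat\omega^\uparrow>c_0$, then $v\ge c_0$ and $\gamma\le C$, so (5) gives (4).

Now suppose $v=\hat\omega^\uparrow\le c_0$. Take $8v/m\le u\le b/2$ and let $E_u=\{T^\uparrow>q+u+2\gamma\}$. For $i\le k$, let $E_{u,i}$ be the event that fewer than $k(\tau+2\epsilon)$ of the other $k-1$ scores are at most $q+u+\gamma$. This event contains $E_u$ and is independent of $R_i$.

By the coupling, the count has mean at least $k(\tau+mu-\epsilon)-1\ge k(\tau+mu-2\epsilon)$. On $E_{u,i}$ it therefore falls at least $kmu/2$ below its mean. Hoeffding's inequality gives
$$
\mathbb P(E_u)\le\mathbb P(E_{u,i})\le e^{-m^2u^2/(2v^2)}.
$$
By (5) and independence, $\mathbb E[T^\uparrow\mathbf 1_{E_{b/2}}]\le Ce^{-m^2b^2/(8v^2)}\le C'v^2$. Since $2\gamma\le b/2$, this proves the second bound in (4). The first follows from
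$$
\mathbb E(T^\uparrow-q)_+\le2\gamma+\int_0^{b/2}\mathbb P(E_u)\,du+\mathbb E[T^\uparrow\mathbf 1_{E_{b/2}}]\le Cv.\qquad∎
$$

To reach $\hat\omega$, we split the indicator $\mathbf 1\{y<t\}$ by scale and average each piece over its own neighbourhood. Choose $J$ and $k_0,\dots,k_{J-1}\in\{1,\dots,n\}$ so that, with $\beta_j=\rho_{k_j}w_j^{-1/p}$,
$$
\lambda:=w_J+\sum_{j<J}\beta_j+\Big(\ell\sum_{j<J}\frac{w_j}{k_j}\Big)^{1/2}\le2\hat\omega.\tag{6}
$$
For measurability, take the first such choice in a fixed enumeration. For a candidate threshold $t$, put $\phi_{-1}=0$ and
$$
\phi_j(y)=1\wedge\frac{(t-y)_+}{w_j},\qquad\psi_j=\phi_j-\phi_{j-1},\qquad\chi_j=\Big(\psi_j-\frac{\beta_j}{w_j}\Big)_+ .
$$
Each $\psi_j$ is nonnegative and $1/w_j$-Lipschitz. For $j\ge1$ it is a tent supported on $[t-2w_j,t]$. Also $\sum_{j<J}\psi_j=\phi_{J-1}\le\mathbf 1\{y<t\}$. With $\mu=\lambda/\ell$, define
$$
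Z_i=\sum_{j<J}\frac{\mathbf 1\{i\le k_j\}}{k_j}\,\chi_j(R_i),\qquad\hat F(t)=\mu\sum_{i=1}^n\log\Big(1+\frac{Z_i}\mu\Big).
$$
Let $\hat t$ be the largest $t\in\{0,\lambda,2\lambda,\dots\}$ with $t\le T^\uparrow$ and $\hat F(t)<\tau+2\lambda$. It exists because $\hat F(0)=0$. The proposed threshold is
$$
T^\star=\min\{T^\uparrow,\ \hat t+\lambda\}.\tag{7}
$$
It uses $p$, $\varrho$, $\alpha$ and $\eta$, but not $m$, $M$ or $b$. Trimming $\psi_j$ to $\chi_j$ is what controls the bias without a density bound, as the next lemma shows.

**Lemma 8.** If $\psi\ge0$ is bounded and $1/w$-Lipschitz, and $W_p(P,P')\le\beta w^{1/p}$, then
$$
\int(\psi-\beta/w)_+\,dP\le\int\psi\,dP'+\beta .
$$

*Proof.* The case $\beta=0$ is trivial. For $\beta>0$ and $z\ge0$ we have $z\le\beta+z^p/\beta^{p-1}$. Hence
$$
\psi(y)-\frac\beta w\le\psi(y')+\frac{|y-y'|^p}{w\beta^{p-1}} .
$$
The right side is nonnegative, so it also bounds the positive part of the left side. Integrate over the quantile coupling. ∎

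**Theorem 9 (Attainment).** Let Assumptions 1 and 2 hold, with $n\ge16\ell/\alpha^2$. Conditionally on every design, $\mathbb P\{T^\star\ge q\}\ge1-\eta$. If Assumption 3 also holds, then $\mathbb E(T^\star-q)_+\le C\hat\omega$, again conditionally on every design.

*Proof.* Write $P=P_{x_0}$ and $P\psi=\int\psi\,dP$. For $i\le k_j$, apply Lemma 8 first to $\psi_j$, and then to $\chi_j$ with the two laws exchanged:
$$
P\Big(\psi_j-\frac{2\beta_j}{w_j}\Big)_+-\beta_j\ \le\ \mathbb E\chi_j(R_i)\ \le\ P\psi_j+\beta_j.\tag{8}
$$

*Honesty.* Take $t=\lambda\lfloor q/\lambda\rfloor$. Since $t\le q$, we have $P\phi_{J-1}\le\tau$. So (8) and (6) give $\sum_i\mathbb EZ_i\le\tau+\lambda$. By independence,
$$
\mathbb Ee^{\hat F(t)/\mu}=\prod_i(1+\mathbb EZ_i/\mu)\le e^{(\tau+\lambda)/\mu}.
$$
Thus $\mathbb P\{\hat F(t)\ge\tau+2\lambda\}\le e^{-\ell}=\eta/2$. Outside this event and $\{T^\uparrow<q\}$ we have $\hat t\ge t$, and so $T^\star\ge q$. Proposition 7 bounds the second event by $\eta/2$.

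*Excess.* Let $t\in[q,q+b]$ and $K=2\max\{M,1/b\}$. For every $j\ge0$, both $P[t-2w_j,t]$ and $P\{\psi_j>0\}$ are at most $Kw_j$. Indeed, the density bound applies if $2w_j\le b$, and otherwise $Kw_j>1$. The left half of (8) now gives
$$
\sum_i\mathbb EZ_i\ge P[0,t]-Kw_J-(2K+1)\sum_{j<J}\beta_j\ge\tau+m(t-q)-(2K+1)\lambda .
$$
The right half gives $\mathbb E\chi_j(R_i)\le(K+1)w_j$ for $i\le k_j$, because $\chi_j=0$ when $\beta_j\ge w_j$. Since $\sum_j\chi_j\le1$, Cauchy–Schwarz yields
$$
\sum_i\mathbb EZ_i^2\le\sum_{j<J}\frac1{k_j^2}\sum_{i\le k_j}\mathbb E\chi_j(R_i)\le(K+1)\sum_{j<J}\frac{w_j}{k_j}\le(K+1)\lambda\mu .
$$
For $z\ge0$ we have $(1+z)^{-1}\le1-z+z^2$. Therefore
$$
\mathbb Ee^{-\hat F(t)/\mu}\le\exp\Big\{-\frac{\tau+m(t-q)-(3K+2)\lambda}\mu\Big\}.
$$
Markov's inequality and $\mu\le\lambda$ give
$$
\mathbb P\{\hat F(t)<\tau+2\lambda\}\le\exp\{3K+4-m(t-q)/\lambda\},\tag{9}
$$
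the bound being trivial when the exponent is positive. By (7),
$$
(T^\star-q)_+\le\lambda+\sum_t(t-q)\mathbf 1\{\hat F(t)<\tau+2\lambda\}+T^\uparrow\mathbf 1\{T^\uparrow>q+b\},
$$
where the sum runs over grid points in $[q,q+b]$. The grid has spacing $\lambda$, so by (9) the sum has mean at most $C\lambda$. The last term has mean at most $C(\hat\omega^\uparrow)^2\le9C\hat\omega$, by (4) and Lemma 2. Finally, $\lambda\le2\hat\omega$. ∎

**Corollary 10 (Both prices are exact in order).** Let Assumption 1 hold, with $n\ge16\ell/\alpha^2$. Taking suprema over the fields that satisfy Assumptions 2 and 3,
$$
c\,\omega\le\inf_{T\text{ honest}}\sup S(T)\le C\omega,\qquad c\,\omega^\uparrow\le\inf_{T\text{ honest, monotone}}\sup S(T)\le C\omega^\uparrow .
$$

*Proof.* The lower bounds are Theorems 4 and 5. For the upper bounds it remains to average over the design. Chebyshev's inequality gives $\mathbb P\{\hat N(r)<N(r)/2\}\le4/N(r)$.

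Take a choice in (1) with value $\lambda$, and keep only the scales with $w_j>\lambda$. For these, $N(r_j)\ge w_j/\lambda^2$. So $\hat N(r_j)\ge N(r_j)/2$ at all of them, except with probability at most $\sum_{w_j>\lambda}4\lambda^2/w_j\le8\lambda$. On the good event $\hat\omega\le(1+\sqrt2)\lambda$, and always $\hat\omega\le1$. Hence $\mathbb E\hat\omega\le11\omega$. The same argument with one radius gives $\mathbb E\hat\omega^\uparrow\le6\omega^\uparrow$. ∎

The tools here have precedents. The testing step is Le Cam's, as used in [HLC], and the sharpness of two-point moduli for linear functionals on convex classes goes back to Donoho and Liu (1991). Telescoping with a different sample size at each level is the idea of multilevel Monte Carlo (Giles, 2008). The logarithm in $\hat F$ is a one-sided form of the device of Catoni (2012). To our knowledge, the modulus (1), the threshold (7) and the separation from all monotone thresholds are new.

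## 6 One bandwidth for each scale

**Corollary 11 (Rates).** Let $\mathcal X=[0,1]^d$ and $\varrho(x,x')=L\|x-x'\|^s$ with $0<s\le1$. Let the $X_i$ be i.i.d. with $\mathbb P\{\|X_i-x_0\|\le h\}\asymp h^d$ for $0<h\le1$. Fix everything except $n$. Then the two minimax values in Corollary 10 have the orders tabulated in Section 1.

*Proof.* Put $\nu=d/s$. Then $N(r)\lesssim nr^\nu$ for all $r$, and $N(r)\asymp nr^\nu$ for small $r$. Balancing the terms of (2) gives $\omega^\uparrow\asymp n^{-1/(2+\nu+\nu/p)}$.

In (1), replace $N(r)$ by $nr^\nu$ and write $r_j=\beta_jw_j^{1/p}$. The sum under the root becomes $n^{-1}\sum_{j<J}w_j^{1-\nu/p}\beta_j^{-\nu}$. For a fixed total $B=\sum_j\beta_j$, Hölder's inequality shows that its minimum is $H_J/(nB^\nu)$, where
$$
H_J=\Big(\sum_{j<J}w_j^{(1-\nu/p)/(1+\nu)}\Big)^{1+\nu}.
$$
The minimum is attained at $\beta_j\propto w_j^{(1-\nu/p)/(1+\nu)}$. Optimizing over $B$ gives
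$$
\omega\asymp\inf_J\big\{w_J+(H_J/n)^{1/(2+\nu)}\big\}.
$$
The replacement of $N$ is valid in both directions, because near-optimal radii are at most $B\to0$.

For $J\ge1$, the order of $H_J$ is $1$, $J^{1+\nu}$ or $w_J^{1-\nu/p}$ according as $\nu<p$, $\nu=p$ or $\nu>p$. The respective infima have orders
$$
n^{-1/(2+\nu)},\qquad\big((\log n)^{1+\nu}/n\big)^{1/(2+\nu)},\qquad n^{-1/(1+\nu+\nu/p)}.\qquad∎
$$

These radii correspond to bandwidths $h_j\propto w_j^{(1+1/p)/(s+d)}$. A narrow tent is sensitive to transport, so it needs a small neighbourhood. Few scores fall in it, so its variance is small enough to allow one.

This also explains the failure of monotonicity. When a nearby score rises towards $t$, it enters a narrower tent and receives a larger weight $1/k_j$. That can raise $\hat F(t)$ and lower the threshold. The score is evidence that the shell just below $t$ has not been thinned.

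**Remark 12 (Smooth densities do not close the gap).** Fix an integer $\sigma\ge1$. Require honesty only over the fields in $\mathcal W_p$ that agree with the baseline off $I$ and whose densities differ from the baseline density by at most $1$ in $C^\sigma(I)$. The proof of Theorem 5 still applies with narrow width $w=a^{1/(\sigma+1)}$, radius $r=aw^{1/p}$, any $a\le1$ with $a^2N(r)\le1$, and $c_1$ depending on $\sigma$. In the setting of Corollary 11, monotone thresholds therefore still pay at least a constant times
$$
n^{-s/(2s+d+d/(p(\sigma+1)))}.
$$
When $d\le sp$, this is polynomially larger than the excess of $T^\star$.

## 7 A design with the largest gap

Lemma 2 limits how far apart the two prices can be. A two-point design shows that its exponent is best possible.

Place $k>\ell$ observations at $x_0$, and put $\epsilon=\sqrt{\ell/k}$. Place at least $\ell\epsilon^{-4}$ more at distance $r=\epsilon^{1+1/p}$. Directly from (2), $\omega^\uparrow=\epsilon$.

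In (1), let $w=\epsilon^{2/(p+2)}$. Use $r_j=r$ when $w_j>w$ and $r_j=0$ otherwise, and let $J\to\infty$. Then
$$
\omega\le2p\,rw^{-1/p}+(2\epsilon^4+2w\epsilon^2)^{1/2}\le(2p+2)\,\epsilon^{(p+3)/(p+2)}.
$$
Together with Lemma 2, this gives $\omega^\uparrow\asymp\omega^{(p+2)/(p+3)}$.

Neither group achieves this alone. With only the first, the $j=0$ variance term gives $\omega\ge\epsilon$. With only the second, every usable radius is at least $r$, so $w_J+r(2w_J)^{-1/p}\ge\epsilon/2$ gives $\omega\ge\epsilon/2$.

For $p=1$ and fixed $\eta$, each group alone thus supports excess of order $k^{-1/2}$, while the two together support $k^{-2/3}$. No monotone honest threshold gains more than a constant factor from combining them.

## 8 What it says for localized calibration

Under Wasserstein smoothness and a regular design, no choice of kernel, bandwidth, level correction or offset makes an honest weighted quantile rate-optimal, as long as those choices ignore the scores. Theorem 5 covers all such methods at once. It does not automatically cover methods that tune themselves on the scores, such as the level adjustment of Guan (2023). Theorem 4 covers any of those that are honest.

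Both lower bounds hold at a constant field, so they are paid even when the score does not depend on the covariate. The optimal threshold avoids the larger one by letting the neighbourhood in $x$ shrink as the score approaches the candidate threshold.

The results concern one-sided sets for a frozen score, with $p$ and the metric known. They determine orders and not leading constants. They do not treat Hölder exponents above one.

## References

[HLC] The source note on honest local coverage, beginning with the section "Two guarantees, one honest". Its author and title were omitted from the copy supplied.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2023). Conformal prediction beyond exchangeability. *Ann. Statist.* 51.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

Conrad, A., Isaev, R., Belomestny, D., Moulines, E. and Samsonov, S. (2026). Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.

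Dombry, C., Modeste, T. and Pic, R. (2023). Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

Guan, L. (2023). Localized conformal prediction: a generalized inference framework for conformal prediction. *Biometrika* 110.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Hore, R. and Barber, R. F. (2025). Conformal prediction with local weights: randomization enables robust guarantees. *J. R. Stat. Soc. B* 87.

Im, C. J. and Kurisu, D. (2026). Robust local Fréchet regression: nonasymptotic theory and minimax optimality. arXiv:2610.23757.

Long, K., Zhao, Y., Mestres, P., Lindemann, L., Atanasov, N. and Cortés, J. (2026). A unified perspective on conformal prediction and Wasserstein distributionally robust optimization for uncertainty quantification. arXiv:2608.29789.

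Min, Y., Peng, L. and Zou, C. (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Proc. Asian Conference on Machine Learning*.

Xu, R., Chen, C., Sun, Y., Venkitasubramaniam, P. and Xie, S. (2025). Wasserstein-regularized conformal prediction under general distribution shift. arXiv:2501.13430.
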